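# A short proof of smoothness and stationarity for merit functions of infinite-dimensional SOCCPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chiang, Pan and Chen proved that the Kanzow–Kleinmichel merit function $\Psi_t$, $0<t<2$, of the second-order cone in a real Hilbert space is continuously Fréchet differentiable. They also proved that, for a continuously differentiable monotone mapping, the stationary points of the resulting minimization problem solve the second-order cone complementarity problem (SOCCP). We derive both results from one inequality for the Jordan product, which we prove in a few lines by Cauchy–Schwarz. The inequality gives a single gradient formula, valid at every point, and shows that the gradients of the standard smooth approximations of $\Psi_t$ converge uniformly. The interior, boundary and vertex of the cone therefore need no separate treatment.

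**Key words:** Hilbert space, second-order cone, complementarity, merit function, Jordan product.

## 1 Introduction

Consider a real Hilbert space $\mathcal H$, its second-order cone $\mathbb K$ and the associated Jordan product $\bullet$, as defined in Section 2. Given a continuously F(réchet)-differentiable mapping $T:\mathcal H\to\mathcal H$, the problem $\mathrm{CP}(\mathbb K,T)$ asks for a point $x$ with

$$x\in\mathbb K,\qquad T(x)\in\mathbb K,\qquad \langle x,T(x)\rangle=0. \tag{1}$$

A merit function turns (1) into an unconstrained minimization problem. The family considered here is

$$\Psi_t(x,y):=\|\Phi_t(x,y)\|^2,\qquad \Phi_t(x,y):=\big[(x-y)^2+2t\,x\bullet y\big]^{1/2}-(x+y). \tag{2}$$

Its scalar version is due to Kanzow and Kleinmichel [8], and $t=1$ gives the Fischer–Burmeister (FB) function. The main result of Chiang, Pan and Chen [5, Theorems 4.1, 4.2 and 5.1] has two parts, both for $0<t<2$. First, $\Psi_t$ is continuously F-differentiable on $\mathcal H\times\mathcal H$, with explicit partial derivatives. Second, if $T$ is monotone, then $x\mapsto\Psi_t(x,T(x))$ has an explicit descent direction at every point that does not solve (1). The difficulty is that the square root in (2) is singular on the boundary of $\mathbb K$.

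These functions have been studied extensively in finite dimensions. Tseng [12] proved differentiability of the FB merit function for the semidefinite cone. For the second-order cone, smoothness and the stationary point property are due to Chen and Tseng [4] for $t=1$ and to Chen and Pan [1] for $0<t<2$. Lipschitz continuity of the gradient was obtained by Sim, Sun and Ralph [11] for the matrix FB function, and afterwards for second-order cones [2, 3] and symmetric cones [9, 10]. To our knowledge, these works either analyze differentiability at the singular points separately or quote such an analysis. In Hilbert space, [5] computes the derivative in three regions and then proves continuity where they meet (Lemmas 3.2, 3.3 and 4.1–4.3, Theorem 4.1, and Propositions 4.1 and 4.2 there).

In this paper we prove the whole result without that analysis. Our tool is the implication

$$z\in\mathbb K,\quad z^2=\sum_i a_i^2\quad\Longrightarrow\quad \sum_i\|a_i\bullet h\|^2\le\|z\bullet h\|^2\quad\forall h\in\mathcal H. \tag{3}$$

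For two squares, it goes back to Fukushima, Luo and Tseng [7, Proposition 3.4] in $\mathbb R^n$. It was extended to $\mathcal H$ in [5, Lemma 5.1], where it serves only for the stationary point property. Section 3 gives a short, complete proof of (3). Section 4 shows that (3) also implies smoothness, through one uniform estimate. Section 5 treats stationary points, again without cases.

Three further ingredients are borrowed. Adding a multiple of the unit element under the square root is a standard smoothing [7], and estimates uniform in the smoothing parameter are familiar from the work on Lipschitz gradients, in particular [3, 11]. Solving a linear equation by means of a norm inequality is the idea of Douglas's range inclusion lemma [6]. The algebraic identity in Section 5 is the one used in [5]. Our contribution is the short proof of (3) and its use to obtain the existence, formula and continuity of the gradient in one step. No result of the cited papers is assumed.

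Throughout, $C^1$ means continuously F-differentiable. We identify $\mathcal H$ with its dual and write $D_1$ and $D_2$ for the partial gradients with respect to $x$ and $y$. The mapping $T$ is *monotone* if $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in\mathcal H$.

## 2 Lorentz cone and its Jordan product

This section collects the standard facts that we need. Fix a unit vector $e\in\mathcal H$, and let a prime on a vector denote its component orthogonal to $e$. For $x=x'+\lambda e$ and $y=y'+\mu e$, set

$$x\bullet y:=\mu x'+\lambda y'+\langle x,y\rangle e,\qquad x^2:=x\bullet x,\qquad L_xy:=x\bullet y.$$

The second-order, or Lorentz, cone is the closed convex cone $\mathbb K:=\{x'+\lambda e\mid\lambda\ge\|x'\|\}$. Its interior is given by $\lambda>\|x'\|$.

**Property 2.1** **(i)** *The product is bilinear and commutative with unit $e$. For all $x,y,h\in\mathcal H$,*

$$\langle x\bullet y,h\rangle=\langle y,x\bullet h\rangle,\qquad |\langle x,y\rangle|\le\|x\bullet y\|\le\sqrt2\,\|x\|\|y\|,\qquad x^2=2\lambda x'+\|x\|^2e\in\mathbb K.$$

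**(ii)** *Each $x\in\mathbb K$ has exactly one square root $x^{1/2}$ in $\mathbb K$. The square root maps $\operatorname{int}\mathbb K$ into itself and is $C^1$ there.*

**(iii)** *For $x\in\mathcal H$ and $\varepsilon\ge0$, we have $(x^2)^{1/2}\pm x\in\mathbb K$ and $\|(x^2+\varepsilon^2e)^{1/2}-(x^2)^{1/2}\|\le\varepsilon$.*

**Proof.** Part (i) follows from the definition and the Cauchy–Schwarz inequality.

(ii) For $z=z'+\tau e\in\mathbb K$, the equation $z^2=x$ reads $2\tau z'=x'$ and $\tau^2+\|z'\|^2=\lambda$. It forces $\tau\pm\|z'\|=(\lambda\pm\|x'\|)^{1/2}$. Its unique solution is $z=0$ if $x=0$, and otherwise

$$z=\frac{x'}{2\tau}+\tau e,\qquad \tau=\Big(\tfrac12\big(\lambda+\sqrt{\lambda^2-\|x'\|^2}\,\big)\Big)^{1/2}.$$

These formulas give both assertions about $\operatorname{int}\mathbb K$.

(iii) We use the spectral factorization $x=\sum_j\omega_jc_j$. If $x'\ne0$, take $c_\pm=\frac12(e\pm x'/\|x'\|)$ and $\omega_\pm=\lambda\pm\|x'\|$. Otherwise take the single term $\lambda e$. Then $c_j=c_j^2\in\mathbb K$, $c_i\bullet c_j=0$ for $i\ne j$, and $\sum_jc_j=e$. Hence

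$$(x^2+\varepsilon^2e)^{1/2}=\sum_j(\omega_j^2+\varepsilon^2)^{1/2}c_j .$$

Both claims follow, since the $c_j$ are orthogonal and $\sum_j\|c_j\|^2=1$. $\square$

## 3 Kanzow–Kleinmichel function and a norm inequality

In this section we check that $\Psi_t$ is a merit function and prove the two lemmas on which the rest depends. For $x,y\in\mathcal H$ and $0\le t<2$, put

$$p:=x+(t-1)y,\qquad q:=y+(t-1)x.$$

Completing the square gives

$$Q:=(x-y)^2+2t\,x\bullet y=p^2+t(2-t)y^2=q^2+t(2-t)x^2\in\mathbb K. \tag{4}$$

For $\varepsilon\ge0$ we may therefore define

$$z_\varepsilon:=(Q+\varepsilon^2e)^{1/2},\qquad \phi_\varepsilon:=z_\varepsilon-x-y .$$

We write $z:=z_0$ and $\phi:=\phi_0=\Phi_t(x,y)$. All these vectors are functions of $(x,y)$.

**Proposition 3.1** *For $0\le t<2$, we have $\Psi_t(x,y)=0$ if and only if $x,y\in\mathbb K$ and $\langle x,y\rangle=0$.*

**Proof.** Since $Q-(x+y)^2=2(t-2)\,x\bullet y$, the equation $\phi=0$ is equivalent to $x+y\in\mathbb K$ and $x\bullet y=0$. These conditions give $\langle x,y\rangle=0$ and $x+y=((x-y)^2)^{1/2}$, so $x,y\in\mathbb K$ by Property 2.1(iii). Conversely, if $x,y\in\mathbb K$ are orthogonal, then $x+y\in\mathbb K$ and

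$$\|x\bullet y\|^2=\mu^2\|x'\|^2+\lambda^2\|y'\|^2-2\lambda^2\mu^2\le0.\qquad\square$$

We now prove (3).

**Lemma 3.1** *Let $a_1,\dots,a_m\in\mathcal H$ and $b\in\mathbb K$ satisfy $b^2=\sum_ia_i^2$. Then $\sum_i\|a_i\bullet h\|^2\le\|b\bullet h\|^2$ for every $h\in\mathcal H$.*

**Proof.** Write $a_i=a_i'+\alpha_ie$, $b=b'+\beta e$ and $A=\sum_i\alpha_i^2$. The hypothesis says that

$$\beta b'=\sum_i\alpha_ia_i',\qquad \beta^2+\|b'\|^2=A+\sum_i\|a_i'\|^2. \tag{5}$$

We may assume $\beta>0$, since otherwise $b$ and all the $a_i$ vanish. For any seminorm $N$ on $\mathcal H$, the first equation and the Cauchy–Schwarz inequality give

$$\beta^2N(b')^2\le A\sum_iN(a_i')^2. \tag{6}$$

First take $N=\|\cdot\|$. By the second equation in (5), inequality (6) becomes $(A-\beta^2)(A-\|b'\|^2)\le0$. As $\|b'\|\le\beta$, this forces $A\le\beta^2$. Hence (6) gives

$$N(b')^2\le\sum_iN(a_i')^2\quad\text{for every seminorm }N.$$

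Now let $h=h'+\xi e$, and take the seminorm $N(v)=\|h'\|\operatorname{dist}(v,\mathbb Rh')$, so that $N(v)^2=\|v\|^2\|h'\|^2-\langle v,h'\rangle^2$. For any $a=a'+\alpha e$,

$$\|a\bullet h\|^2=\xi^2\|a\|^2+\alpha^2\|h'\|^2+4\alpha\xi\langle a',h'\rangle+\langle a',h'\rangle^2=\langle a^2,h^2\rangle-N(a')^2 .$$

Consequently,

$$\sum_i\|a_i\bullet h\|^2=\langle b^2,h^2\rangle-\sum_iN(a_i')^2\le\langle b^2,h^2\rangle-N(b')^2=\|b\bullet h\|^2.\qquad\square$$

The next lemma shows that $\phi_\varepsilon$ can be divided by $z_\varepsilon$, with a bounded quotient, even where $L_{z_\varepsilon}$ is singular.

**Lemma 3.2** *Let $0<t<2$ and $C:=1+2/\sqrt{t(2-t)}$. The following hold for all $x,y\in\mathcal H$ and $\varepsilon\ge0$.*

**(a)** *For every $h\in\mathcal H$,*

$$\|p\bullet h\|^2+t(2-t)\|y\bullet h\|^2\le\|z_\varepsilon\bullet h\|^2,\qquad \|q\bullet h\|^2+t(2-t)\|x\bullet h\|^2\le\|z_\varepsilon\bullet h\|^2 .$$

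**(b)** *There is $u_\varepsilon\in\mathcal H$ with $z_\varepsilon\bullet u_\varepsilon=\phi_\varepsilon$ and $\|u_\varepsilon\|\le C$.*

**Proof.** (a) Apply Lemma 3.1 to $z_\varepsilon^2=Q+(\varepsilon e)^2$, using each of the two decompositions in (4).

(b) By (a), $|\langle\phi_\varepsilon,h\rangle|\le\|(z_\varepsilon-x-y)\bullet h\|\le C\|z_\varepsilon\bullet h\|$. Thus $z_\varepsilon\bullet h\mapsto\langle\phi_\varepsilon,h\rangle$ is a well-defined linear functional of norm at most $C$ on the range of $L_{z_\varepsilon}$. The Riesz theorem on the closure of this range gives $u_\varepsilon$ with $\|u_\varepsilon\|\le C$ and

$$\langle\phi_\varepsilon,h\rangle=\langle u_\varepsilon,z_\varepsilon\bullet h\rangle=\langle z_\varepsilon\bullet u_\varepsilon,h\rangle\qquad\forall h\in\mathcal H.\qquad\square$$

## 4 Smoothness of the merit function

We can now prove the first part of the main result.

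**Theorem 4.1** *For $0<t<2$, the function $\Psi_t$ is $C^1$ on $\mathcal H\times\mathcal H$. At every point $(x,y)$, the equation $z\bullet u=\phi$ has a solution, and for any solution $u$,*

$$D_1\Psi_t(x,y)=2(p\bullet u-\phi),\qquad D_2\Psi_t(x,y)=2(q\bullet u-\phi). \tag{7}$$

**Proof.** Solutions exist by Lemma 3.2(b). Choose one arbitrarily at each point, and let $G(x,y)$ be the pair of right-hand sides in (7).

Let $\varepsilon>0$. Since $Q+\varepsilon^2e\in\operatorname{int}\mathbb K$, both $z_\varepsilon$ and $\psi_\varepsilon:=\|\phi_\varepsilon\|^2$ are $C^1$ functions of $(x,y)$. Let $\dot z$ denote the derivative of $z_\varepsilon$ in a direction $(v,w)$. Differentiating $z_\varepsilon^2=Q+\varepsilon^2e$ gives

$$z_\varepsilon\bullet\dot z=p\bullet v+q\bullet w. \tag{8}$$

With $u_\varepsilon$ from Lemma 3.2(b), we have $\langle\phi_\varepsilon,\dot z\rangle=\langle u_\varepsilon,z_\varepsilon\bullet\dot z\rangle$. The derivative of $\psi_\varepsilon$ in the direction $(v,w)$ is therefore

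$$2\langle\phi_\varepsilon,\dot z-v-w\rangle=2\langle p\bullet u_\varepsilon-\phi_\varepsilon,v\rangle+2\langle q\bullet u_\varepsilon-\phi_\varepsilon,w\rangle. \tag{9}$$

Put $\delta:=z_\varepsilon-z=\phi_\varepsilon-\phi$. Property 2.1(iii), applied to $z$, gives $\|\delta\|\le\varepsilon$. Since $z\bullet u_\varepsilon=\phi_\varepsilon-\delta\bullet u_\varepsilon$, Lemma 3.2(a) for $z=z_0$ yields

$$\|p\bullet(u_\varepsilon-u)\|\le\|z\bullet(u_\varepsilon-u)\|=\|\delta-\delta\bullet u_\varepsilon\|\le(1+\sqrt2\,C)\,\varepsilon. \tag{10}$$

The same bound holds with $q$ in place of $p$.

By (9) and (10), the continuous mappings $\nabla\psi_\varepsilon$ converge to $G$ uniformly on $\mathcal H\times\mathcal H$ as $\varepsilon\downarrow0$. Hence $G$ is continuous. Also $\psi_\varepsilon\to\Psi_t$ pointwise. Passing to the limit in the fundamental theorem of calculus for $\psi_\varepsilon$, we obtain

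$$\Psi_t(\zeta+\eta)-\Psi_t(\zeta)=\int_0^1\langle G(\zeta+s\eta),\eta\rangle\,ds\qquad\forall\zeta,\eta\in\mathcal H\times\mathcal H.$$

The right-hand side is $\langle G(\zeta),\eta\rangle+o(\|\eta\|)$ as $\eta\to0$. So $\Psi_t$ is F-differentiable with continuous gradient $G$. $\square$

The remaining two statements of this section are not used later. The first recovers the three formulas of [5, Theorem 4.1] from (7).

**Corollary 4.1** *Let $0<t<2$, $x=x'+\lambda e$ and $y=y'+\mu e$. The partial gradients at $(x,y)$ are as follows.*

**(a)** *If $x=y=0$, then $D_1\Psi_t=D_2\Psi_t=0$.*

**(b)** *If $x^2+y^2\in\partial\mathbb K\setminus\{0\}$, then, with $\tau=\sqrt{(\lambda-\mu)^2+2t\lambda\mu}$,*

$$D_1\Psi_t=2\Big(\frac{\lambda+(t-1)\mu}{\tau}-1\Big)\phi,\qquad D_2\Psi_t=2\Big(\frac{\mu+(t-1)\lambda}{\tau}-1\Big)\phi .$$

**(c)** *If $x^2+y^2\in\operatorname{int}\mathbb K$, then $L_z$ is invertible and (7) holds with $u=L_z^{-1}\phi$.*

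**Proof.** (a) Take $u=0$.

(b) Here $x^2+y^2$ is a positive multiple of $c=e+n$ for some unit vector $n\perp e$. Thus

$$0=\langle x^2+y^2,e-n\rangle=\|x'-\lambda n\|^2+\|y'-\mu n\|^2 .$$

So $x=\lambda c$, $y=\mu c$ and $z=\tau c$, with $\tau>0$ because $(\lambda,\mu)\ne(0,0)$. Hence $p=\tau^{-1}(\lambda+(t-1)\mu)z$ and $q=\tau^{-1}(\mu+(t-1)\lambda)z$. Substitute these in (7) and use $z\bullet u=\phi$.

(c) For a suitable sign, $Q=(1-|t-1|)(x^2+y^2)+|t-1|(x\pm y)^2\in\operatorname{int}\mathbb K$. Hence $z=z'+\nu e\in\operatorname{int}\mathbb K$. Then $\|L_z-\nu I\|\le\|z'\|<\nu$, so $L_z$ is invertible. $\square$

The same estimates also give, in $\mathcal H$, the Lipschitz property proved for $\mathbb R^n$ in [2, 3].

**Proposition 4.1** *For $0<t<2$, the gradient of $\Psi_t$ is globally Lipschitz continuous, with a constant depending only on $t$.*

**Proof.** For $\varepsilon>0$ we have $z_\varepsilon\in\operatorname{int}\mathbb K$, so $L_{z_\varepsilon}$ is invertible, as just seen. Write $\dot z=z_\varepsilon\bullet h$. By (8) and Lemma 3.2(a),

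$$\|\dot z\|^2=\langle h,z_\varepsilon\bullet\dot z\rangle=\langle p\bullet h,v\rangle+\langle q\bullet h,w\rangle\le\|\dot z\|\,(\|v\|+\|w\|).$$

Mark the quantities at a second point by tildes, and let $\rho=\|x-\tilde x\|+\|y-\tilde y\|$. Integrating along the segment and letting $\varepsilon\downarrow0$ gives $\|z-\tilde z\|\le\rho$, so $\|\phi-\tilde\phi\|\le2\rho$. Also $\|p-\tilde p\|\le\rho$. Choose $\tilde u$ with $\|\tilde u\|\le C$. Since $z\bullet(u-\tilde u)=\phi-\tilde\phi+(\tilde z-z)\bullet\tilde u$, Lemma 3.2(a) gives

$$\|p\bullet u-\tilde p\bullet\tilde u\|\le\|z\bullet(u-\tilde u)\|+\|(p-\tilde p)\bullet\tilde u\|\le(2+2\sqrt2\,C)\rho .$$

The same bound holds for $q$, and (7) completes the proof. $\square$

## 5 Stationary points

By Proposition 3.1, the solutions of (1) are exactly the zeros of

$$f(x):=\Psi_t(x,T(x)).$$

To find a descent direction for $f$ at every other point, we need the following properties of the partial gradients.

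**Lemma 5.1** *Let $0<t<2$ and $x,y\in\mathcal H$. If $\Psi_t(x,y)=0$, then both partial gradients vanish at $(x,y)$. If $\Psi_t(x,y)>0$, then $\langle D_1\Psi_t(x,y),D_2\Psi_t(x,y)\rangle>0$.*

**Proof.** If $\phi=0$, take $u=0$ in (7). For the second claim, expanding both sides shows that, for any $X,Y,Z\in\mathcal H$,

$$\begin{aligned}&2\big\langle X+(t-1)Y-Z,\;Y+(t-1)X-Z\big\rangle\\&\qquad=t\|Z-X-Y\|^2+(2-t)\Big[\|Z\|^2-\|X+(t-1)Y\|^2-t(2-t)\|Y\|^2\Big].\end{aligned}$$

This is the vector form of [5, (46)], with the factor $2-t$ supplied. Let $z\bullet u=\phi$, and take $X=x\bullet u$, $Y=y\bullet u$ and $Z=z\bullet u$. The square bracket is nonnegative by Lemma 3.2(a), and $Z-X-Y=\phi\bullet u$. By (7),

$$\langle D_1\Psi_t(x,y),D_2\Psi_t(x,y)\rangle\ge2t\,\|\phi\bullet u\|^2 .$$

Finally, $\langle\phi\bullet u,z\rangle=\langle\phi,z\bullet u\rangle=\Psi_t(x,y)>0$, so $\phi\bullet u\ne0$. $\square$

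**Theorem 5.1** *Let $0<t<2$, and let $T:\mathcal H\to\mathcal H$ be $C^1$ and monotone. Then $f$ is $C^1$. At each $x\in\mathcal H$, either $f(x)=0$, or $\nabla f(x)\ne0$ and*

$$\langle\nabla f(x),d(x)\rangle<0\qquad\text{for}\quad d(x):=-D_2\Psi_t(x,T(x)).$$

*In particular, every stationary point of $f$ solves $\mathrm{CP}(\mathbb K,T)$.*

**Proof.** The function $f$ is $C^1$ by Theorem 4.1 and the chain rule. Suppose $f(x)>0$. Write $d=d(x)$, and let $J$ be the F-derivative of $T$ at $x$. Monotonicity gives

$$\langle Jd,d\rangle=\lim_{s\downarrow0}s^{-1}\langle T(x+sd)-T(x),d\rangle\ge0 .$$

By the chain rule and Lemma 5.1,

$$\langle\nabla f(x),d\rangle=-\langle D_1\Psi_t(x,T(x)),D_2\Psi_t(x,T(x))\rangle-\langle Jd,d\rangle<0 .$$

Thus $\nabla f(x)\ne0$. The last assertion follows from Proposition 3.1. $\square$

## 6 Conclusions

We have reproved the smoothness theorem, the gradient formulas and the stationary point theorem of [5] under their original hypotheses. Both theorems rest on Lemma 3.1. Where $L_z$ is singular, the solution of $z\bullet u=\phi$ is not unique. The gradient, however, involves $u$ only through $p\bullet u$ and $q\bullet u$, and the lemma bounds any change in these by the corresponding change in $z\bullet u$. This is why estimate (10) can replace the analysis at the boundary and vertex of the cone.
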